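# The bin packing constraint for non-divisible bandwidths on large links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the bin packing constraint that arises in network design when a demand may not be split between parallel link facilities. For divisible item sizes, Kang, Park and Park expressed it by linear inequalities in the numbers of items and bins of each type. We extend their theorem to *almost divisible* integer sizes: whichever size that is maximal under divisibility is deleted, at most one non-divisible pair remains. Every set of three sizes has this property. Any number of bin types is allowed. If there is more than one non-divisible pair, the capacities must be large; twice the product of the two largest sizes is always enough. The system has polynomial size and needs no additional integer variables. The main tool is a decomposition theorem for three item types in an abelian group.

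We also show that no weaker set of divisibility assumptions guarantees such a system, however large the capacities are, and that the factor two in the capacity bound cannot be lowered below one.

*Keywords:* Integer programming; Bin packing; Integer round-up; Group relaxation; Telecommunications

## 1. Introduction

Two adjacent nodes of a backbone network are often joined by several link facilities. In an asynchronous transfer mode (ATM) network, each virtual path (VP) crossing such an edge has to stay on one facility. It is therefore not enough to compare total bandwidth with total capacity. The VPs, regarded as items, must be packed into the facilities, regarded as bins.

We are given item types $T=\{1,\ldots,n\}$ with positive integer sizes $a_1>\cdots>a_n$, and a set $F$ of bin types with positive integer capacities $b_f$. A vector $(x,y)\in\mathbf Z_+^T\times\mathbf Z_+^F$ is *packable* if $x_t$ items of each type $t$ fit into $y_f$ bins of each type $f$. A *linear representation* is a system of linear inequalities in $x$, $y$ and possibly some continuous variables that is solvable, for a nonnegative integer vector $(x,y)$, exactly when $(x,y)$ is packable. With such a system, a network design model needs no variables that assign VPs to individual facilities.

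Kang, Park and Park [9] gave a linear representation for divisible sizes and capacities, and built a design algorithm on it. Without divisibility a representation need not exist, even for three sizes and bins that hold many items.

**Theorem 1.** *For every integer $\ell\ge5$, the sizes $\ell+1,\ell,\ell-1$ with the capacities $\ell^2+\ell$ and $\ell^2-3\ell-2$ have no linear representation.*

**Proof.** Given in Appendix A.1. □

Two lines of earlier work are related. The first concerns special sizes. Coffman et al. [1] and Detti [3] gave exact algorithms for divisible sizes, and McCormick et al. [14] did so for two sizes and identical bins. For identical bins and either divisible sizes or two sizes, Marcotte [13] proved the integer round-up property: the optimum equals the linear programming (LP) bound over all packing patterns, rounded up. A well-known example, with capacity 30 and one, two and four items of sizes 15, 10 and 6, shows that this fails for three sizes. For general sizes the additive gap is unbounded [15].

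The second line concerns few item types. Goemans and Rothvoss [5] solved bin packing in polynomial time for fixed $n$. Koana and Kumabe [11] obtained a fixed-parameter algorithm from a formulation with $(n+1)n^n$ integer variables. Jansen et al. [8] allow several bin types, at a cost exponential in their number. When that number is unrestricted, Koutecký and Zink [12] showed that packability is NP-hard for six item types.

In this paper, we give a linear representation of polynomial size for a class of sizes that we call almost divisible (Theorem 3). It covers any three sizes, followed by any divisible sequence of common divisors of them, provided that the capacities are at least $2a_1a_2/\gcd(a_1,a_2,a_3)$. By Theorem 1, the constant 2 cannot be replaced by a constant below 1. When at most one pair of sizes is non-divisible, no bound on the capacities is needed, so the theorem of [9] is a special case. We also prove that almost divisibility is the exact limit of what divisibility assumptions can guarantee for large capacities (Theorem 5).

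Section 2 presents the representation, and Section 3 gives the decomposition theorem behind it. Section 4 treats the converse. Section 5 returns to network design, and Section 6 lists what remains open. The longer proofs are in the appendix.

## 2. Bin packing constraint

We begin by recalling the result to be extended.

**Theorem 2** [9]. *Suppose that $a_n|\cdots|a_1$ and that the capacities also form a divisible sequence. Then $(x,y)$ is packable if and only if, for every $k\in T$,*

$$\sum_{t\le k}\frac{a_t}{a_k}\,x_t\le\sum_{f\in F}\left\lfloor\frac{b_f}{a_k}\right\rfloor y_f. \tag{1}$$

The proof in [9] is written for two bin types. Its first-fit argument works for any capacities, and we reuse it in Lemma 2.

### 2.1. Almost divisible sizes

Two types *clash* if neither size divides the other. A size is *maximal* if it divides no other size. The sizes are *almost divisible* if, whichever maximal size is deleted, at most one clashing pair remains.

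A *block* is a connected component of the graph of clashes. Let $H$ be the block containing type 1, and let $g$ be the greatest common divisor of its sizes.

**Lemma 1.** *Every block consists of consecutive types, and its sizes divide all sizes in earlier blocks. The sizes are almost divisible if and only if one of the following holds:*

(a) *$|H|\le3$ and every other block is a single type;*

(b) *$|H|\le2$, one other block $J$ has two types, and every remaining block is a single type.*

**Proof.** Given in Appendix A.2. □

### 2.2. Modeling the bin packing constraint

For a block $I$, an integer $b\ge0$ and a vector $c\in\mathbf R_+^I$, let

$$K_I(b)=\Big\{u\in\mathbf Z_+^I:\sum_{t\in I}a_tu_t\le b\Big\},\qquad \phi_I(c,b)=\max\{cu:u\in K_I(b)\}.$$

For a finite set $\mathcal B$ of capacities, let $C_I(\mathcal B)$ be any finite set of nonnegative integer vectors that contains an outer normal of each facet of

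$$\sum_{b\in\mathcal B}\operatorname{conv}K_I(b)-\mathbf R_+^I. \tag{2}$$

In case (b) of Lemma 1 we use the following notation.

- $U$: the set of types that precede $J$.
- $R$: the least common multiple of the two sizes in $J$. It divides every size in $U$.
- $s_f$: the remainder of $b_f$ modulo $R$.
- $b_f^-$: the number $b_f-R$ if $b_f\ge R$, and $b_f$ otherwise.
- $\gamma(c,s)$: the number $\phi_J(c,s+R)-\phi_J(c,s)-\phi_J(c,R)$.

In case (a) we set $U=\emptyset$ and $b_f^-=b_f$.

There is one continuous variable $v_f$ for each bin type. In case (b) it stands for the number of bins of type $f$ in which the items of $U$ leave at least $R$ units free. The system $\mathbf D$ consists of the following constraints. First,

$$0\le v_f\le y_f\quad(f\in F),\qquad v_f=0\ \text{ whenever } b_f^-=b_f. \tag{3}$$

For each block $\{k\}$ with $k\notin U$, we keep inequality (1). For each block $\{k\}$ with $k\in U$,

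$$\sum_{t\le k}\frac{a_t}{a_k}\,x_t\le\sum_{f\in F}\left(\left\lfloor\frac{b_f}{a_k}\right\rfloor(y_f-v_f)+\left\lfloor\frac{b_f^-}{a_k}\right\rfloor v_f\right). \tag{4}$$

If $|H|\ge2$, then for each $c\in C_H(\{b_f,b_f^-:f\in F\})$,

$$cx_H\le\sum_{f\in F}\big(\phi_H(c,b_f)(y_f-v_f)+\phi_H(c,b_f^-)v_f\big). \tag{5}$$

In case (b), for each $c\in C_J(\{R\}\cup\{s_f,s_f+R:f\in F\})$,

$$cx_J\le\sum_{f\in F}\big(\phi_J(c,s_f)y_f+\gamma(c,s_f)v_f\big)+\phi_J(c,R)\left(\sum_{f\in F}\left\lfloor\frac{b_f}{R}\right\rfloor y_f-\sum_{t\in U}\frac{a_t}{R}x_t\right). \tag{6}$$

In case (a) all $v_f$ vanish, so $\mathbf D$ involves only $x$ and $y$. For divisible sizes it is exactly (1).

**Theorem 3.** *Suppose that the sizes are almost divisible. If two or more pairs clash, suppose also that*

$$b_f\ge 2a_1a_2/g\qquad\text{for all }f\in F. \tag{7}$$

*Then a nonnegative integer vector $(x,y)$ is packable if and only if $(x,y,v)$ satisfies $\mathbf D$ for some real vector $v$. The sets $C_H$ and $C_J$ can be chosen so that $\mathbf D$ is constructed in time polynomial in the binary length of the sizes and capacities.*

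**Proof.** Given in Appendix A.3. □

For example, take the bandwidths 2048, 1920, 1536, 128 and 64 Kbps. The first three clash pairwise and $g=128$. Condition (7) asks for 61.44 Mbps, so the theorem applies to any combination of STM-1 (155.52 Mbps) and faster facilities.

**Corollary 1.** *Under the assumptions of Theorem 3, packability can be decided in polynomial time, with $n$ and $|F|$ part of the input and all numbers in binary. If $|F|=1$, the integer round-up property holds. In particular, it holds for any three sizes and any capacity of at least $2a_1a_2/\gcd(a_1,a_2,a_3)$.*

**Proof.** Solvability of $\mathbf D$ is an LP problem. Now let $|F|=1$. The projection of $\mathbf D$ to $(x,y)$ is a convex cone that contains $(u,1)$ for every packing pattern $u$, including $u=0$, and is preserved when $x$ decreases. It therefore contains $(x,m)$ whenever the pattern LP for $x$ has value at most $m$. For integer $m$, this vector is packable. □

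## 3. Decomposition for three item types

Unused space can be regarded as a further item type of unit size, so three sizes give four types. When the bins are large, one of the four is plentiful. It then suffices to distribute the other three so that every load is correct modulo the plentiful size.

This reduction follows the idea of Gomory's group relaxation [6], and Rohwedder [16] used it for large machines in a scheduling algorithm. What we add is that the resulting modular problem is decided by its LP relaxation.

Let $G$ be an abelian group and $\rho:\mathbf Z^d\to G$ a homomorphism. For $\chi\in G$, let $X(\chi)=\{u\in\mathbf Z_+^d:\rho(u)=\chi\}$.

**Theorem 4.** *Let $d\le3$ and $m\ge1$. Suppose that $z\in\mathbf Z^d$ satisfies $\rho(z)=\chi_1+\cdots+\chi_m$, and that $z\ge\bar u^1+\cdots+\bar u^m$ for some $\bar u^i\in\operatorname{conv}X(\chi_i)$. Then $z=u^1+\cdots+u^m$ for some $u^i\in X(\chi_i)$.*

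**Proof.** Given in Appendix A.4, which uses no other result of this paper. □

The nearest statement known to us comes from toric geometry. Kędzierski [10] proved normality of the main component of the $G$-Hilbert scheme for cyclic groups of type $\frac1r(1,a,r-a)$. That is a saturation property of semigroups built from the same sets $X(\chi)$.

## 4. Limits of divisibility assumptions

A set of divisibility assumptions is a partial order $\preceq$ on the item types. A size vector *respects* it if $a_s|a_t$ whenever $s\preceq t$. Here the sizes need not be sorted or distinct. Types of equal size are merged before Theorem 3 is applied.

**Theorem 5.** *For a finite partial order $\preceq$, the following are equivalent.*

(i) *For every size vector that respects $\preceq$, there is a threshold such that a linear representation exists for every finite set of capacities above it.*

(ii) *Deleting any one maximal element of $\preceq$ leaves at most one incomparable pair.*

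*If* (ii) *fails, then* (i) *already fails with two bin types.*

**Proof.** Given in Appendix A.5. □

In particular, large capacities suffice for three unrestricted sizes, but not for four.

## 5. Modeling the network design problem

The design model of [9] has an integer variable for each VP route and an integer variable $y_f^e$ for each facility type $f$ and edge $e$. Let $x_t^e$ be the sum of the route variables of type $t$ that use $e$. The model imposes (1) on each pair $(x^e,y^e)$.

Under the assumptions of Theorem 3, imposing $\mathbf D$ instead gives an exact model with the same integer variables. At most $|F|$ continuous variables per edge are added.

When the terms in $x$ are moved to the left in (1) and (4)–(6), all their coefficients are nonnegative. Nonnegative dual prices on these rows therefore give each edge a nonnegative weight for each VP type. Generating a route remains a shortest path problem, as in [9].

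## 6. Concluding remarks

We have extended the linear representation of the bin packing constraint from divisible to almost divisible sizes, with the capacity bound (7) when more than one pair clashes. Two questions remain. The best constant in (7) lies between 1 and 2, and we have not determined it. Also, Theorem 5 classifies divisibility assumptions and not individual size vectors, so particular sizes outside our class may have a linear representation for other arithmetic reasons. We have not tested the model of Section 5 computationally.

## Appendix A

### A.1. Proof of Theorem 1

**Proof.** A linear representation projects to a convex set containing the origin. It is thus enough to find a vector $(x,y)$ that is not packable although $(2x,2y)$ is. Take $x=(\ell-2,\ell-2,1)$ and $y=(1,1)$.

The patterns $(\ell,0,0)$ and $(0,\ell+1,0)$ fit the first capacity. The patterns $(\ell-4,0,0)$ and $(0,\ell-5,2)$ fit the second. Their sum is $2x$.

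The total size of $x$ is $2\ell^2-2\ell-3$, one less than the total capacity. In a packing, the first bin would therefore have load $\ell^2+\ell-1$ or $\ell^2+\ell$. A pattern $u\le x$ with $j$ items has load $j\ell+u_1-u_3$. If $j\le\ell$, this is at most $\ell^2+\ell-2$. If $j\ge\ell+1$, then $u_1\ge2$ and the load is at least $\ell^2+\ell+1$. So $(x,y)$ is not packable. □

### A.2. Proof of Lemma 1

**Proof.** If $s<r<t$ and $s$ clashes with $t$, then $r$ clashes with one of them, since otherwise $a_t|a_r|a_s$. Hence blocks are intervals. Types in different blocks do not clash, which gives the first assertion. All maximal sizes therefore lie in $H$, and each of (a) and (b) implies almost divisibility.

Conversely, let the sizes be almost divisible. With at most one clash, (a) or (b) clearly holds, so assume there are at least two. Since $a_1$ is maximal, type 1 belongs to a clash. Some size thus fails to divide $a_1$, and it divides a maximal size $a_j\ne a_1$. Types 1 and $j$ clash. At most one clash avoids 1, and at most one avoids $j$.

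If some clash avoids both, it is the only other clash and (b) holds. Otherwise the other clashes are $\{1,k\}$, or $\{j,l\}$, or one of each form. Suppose both occur with $k\ne l$. By maximality, $a_k|a_j$ and $a_l|a_1$. Types $k$ and $l$ do not clash, so $a_k|a_l|a_1$ or $a_l|a_k|a_j$, a contradiction in either case. Hence all clashes lie in a block of three types containing type 1, and (a) holds. □

### A.3. Proof of Theorem 3

We first show how to pack one block at a time.

**Lemma 2.** *Let $\{k\}$ be a block, and let the items of types $1,\ldots,k-1$ be packed in any way into bins of capacities $b(1),\ldots,b(m)$. The items of type $k$ can be added if and only if $\sum_{t\le k}(a_t/a_k)x_t\le\sum_i\lfloor b(i)/a_k\rfloor$.*

**Proof.** The current load $L_i$ of bin $i$ is a multiple of $a_k$. The bin therefore has room for exactly $\lfloor b(i)/a_k\rfloor-L_i/a_k$ items of type $k$. Sum over $i$. □

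**Lemma 3.** *Let $z\in\mathbf R_+^I$ and $\lambda_b\ge0$ for $b\in\mathcal B$. If $cz\le\sum_b\lambda_b\phi_I(c,b)$ for all $c\in C_I(\mathcal B)$, then this holds for all $c\ge0$, and $z\in\sum_b\lambda_b\operatorname{conv}K_I(b)$.*

**Proof.** A vector $c\ge0$ is maximized over (2) at a vertex $\sum_bu^b$ with $u^b\in\operatorname{conv}K_I(b)$. It is a nonnegative combination of normals $c^j\in C_I(\mathcal B)$ of facets through that vertex. Each $u^b$ maximizes $c$ and every $c^j$ over $\operatorname{conv}K_I(b)$. So $\phi_I(c,b)$ is the same combination of the numbers $\phi_I(c^j,b)$, and the inequality for $c$ follows.

By separation, $z$ is dominated by a point of $\sum_b\lambda_b\operatorname{conv}K_I(b)$. This set is closed downward in the nonnegative orthant, so it contains $z$. □

**Lemma 4.** *Let $\alpha=(\alpha_0,\ldots,\alpha_h)$ be a vector of positive integers, with $1\le h\le3$. Fix an index $t$, and let*

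$$\mu_t=\max_{s\ne t}\alpha_s,\qquad E(\beta)=\{u\in\mathbf Z^{h+1}:\alpha u=\beta,\ u_s\ge0\text{ for }s\ne t\}.$$

*Let $\beta_1,\ldots,\beta_m\ge\alpha_t\mu_t$ be integers, and let $z$ be an integer point of $\sum_i\operatorname{conv}E(\beta_i)$ with $z_t\ge(m-1)(\mu_t-1)$. Then $z=\sum_iu^i$ for some nonnegative $u^i\in E(\beta_i)$.*

**Proof.** Delete coordinate $t$ and apply Theorem 4 with $\rho(u)=\sum_{s\ne t}\alpha_su_s \bmod\alpha_t$. Restore coordinate $t$ from the equations $\alpha u^i=\beta_i$. Since $\alpha z=\sum_i\beta_i$, we obtain $z=\sum_iu^i$ with $u^i\in E(\beta_i)$. Among all such decompositions, choose one that minimizes $\sum_i\max(0,-u_t^i)$.

Suppose $u_t^i<0$. The items of the other types in bin $i$ have total size above $\alpha_t\mu_t$, so there are more than $\alpha_t$ of them. Among any $\alpha_t$ integers, some nonempty subfamily has a sum divisible by $\alpha_t$. Hence some of these items have total size $k\alpha_t$ with $1\le k\le\mu_t$.

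Also $\sum_{j\ne i}u_t^j>(m-1)(\mu_t-1)$, so $u_t^j\ge\mu_t$ for some $j\ne i$. Move the chosen items to bin $j$, increase $u_t^i$ by $k$ and decrease $u_t^j$ by $k$. This contradicts minimality. □

**Lemma 5.** *Let $x_I$ be an integer point of $\sum_{i=1}^m\operatorname{conv}K_I(b(i))$. Suppose that $|I|=2$, or that $I=H$, $|H|=3$ and every $b(i)\ge2a_1a_2/g$. Then $x_I$ can be packed into these bins.*

**Proof.** If $|I|=2$, append the unused space as a third coordinate. Apply Theorem 4 with $G=\mathbf Z$, with $\rho$ the total size, and with $\chi_i=b(i)$.

Now let $|I|=3$. Writing $x_I$ as a sum of convex combinations of patterns takes $m+3$ equations in nonnegative weights. A basic solution has at most $m+3$ positive weights, so all but at most three bins use a single pattern. Pack those bins accordingly and remove them with their items. We may thus assume $1\le m\le3$.

Put $\alpha_0=1$, $\alpha_t=a_t/g$ for $t=1,2,3$, and $\beta_i=\lfloor b(i)/g\rfloor\ge2\alpha_1\alpha_2$. Let $z$ be $x_I$ with the additional coordinate $z_0=\sum_i\beta_i-\sum_{t=1}^3\alpha_tx_t$. For every choice of $t$ in Lemma 4, we have $z\in\sum_i\operatorname{conv}E(\beta_i)$ and $\alpha_t\mu_t\le\alpha_1\alpha_2\le\beta_i$.

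Since $\alpha_3<\alpha_2$, we have $\sum_{t=0}^3\alpha_t\mu_t=\alpha_1(1+2\alpha_2+\alpha_3)\le3\alpha_1\alpha_2$. If $z_t<(m-1)(\mu_t-1)$ held for every $t$, then

$$2m\alpha_1\alpha_2\le\sum_i\beta_i=\alpha z<3(m-1)\alpha_1\alpha_2,$$

which is false for $m\le3$. So Lemma 4 applies for some $t$ and gives the packing. □

The next two lemmas concern case (b). For an integer $s\ge0$, let $w(s)$ be the least unused space that a pattern in $K_J(s)$ leaves in a bin of capacity $s$.

**Lemma 6.** *Let $c\ge0$, and let $s,s'\ge0$ be integers. Then:*

(i) *$\gamma(c,s)\ge0$;*

(ii) *$\phi_J(c,s+kR)\le\phi_J(c,s)+k\phi_J(c,R)+\gamma(c,s)$ for every integer $k\ge1$;*

(iii) *if $w(s)\le w(s')$, then $\gamma(c,s)\le\gamma(c,s')$.*

**Proof.** Let $p,q$ be the sizes in $J$, in either order, and omit $J$ and $c$ from the notation. Part (i) holds because $K(s)+K(R)\subseteq K(s+R)$.

Part (ii) is an equality for $k=1$, so it suffices to show $\phi(b)\le\phi(b-R)+\phi(R)$ for $b\ge2R$. Assume $c_1/p\ge c_2/q$. Replacing $R/q$ items of size $q$ by $R/p$ items of size $p$ does not lower the value. Some optimal pattern therefore has $qu_2<R$ and $u_1=\lfloor(b-qu_2)/p\rfloor\ge R/p$. Splitting off $(R/p,0)$ gives the inequality.

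For (iii), take $A\in K(s+R)$ and $B\in K(s')$. It suffices to show $A+B\in K(s)+K(s'+R)$. Let $u^*\in K(s)$ have load $s-w(s)$.

If $A\ge u^*$, then $A-u^*+B$ has load at most $R+w(s)+s'-w(s')\le s'+R$, as required.

Otherwise, by symmetry, assume $A_2<u_2^*$, so that $qA_2\le s$. Put $j=\lfloor(s-qA_2)/p\rfloor$ and $u=(\min(A_1,j),A_2)\in K(s)$. Since $A_1\le j+R/p$, we have $A-u\in K(R)$. Hence $A-u+B\in K(s'+R)$. □

Given a solution $(x,y,v)$ of $\mathbf D$ with $x,y$ nonnegative and integral, number the bins $1,\ldots,m$. For a bin $i$ of type $f$, put $b(i)=b_f$, $s(i)=s_f$ and $\theta_i=v_f/y_f\in[0,1]$. Let $M=\{i:b(i)\ge R\}$, so that $\theta_i=0$ outside $M$. Write $\theta(N)=\sum_{i\in N}\theta_i$. To *shorten* a bin of $M$ means to lower its capacity by $R$.

**Lemma 7.** *In case* (b), *under the assumptions of Theorem 3, there are finitely many sets $N_j\subseteq M$, totally ordered by inclusion, and integers $d_j\ge\theta(N_j)$ with the following property. If $S\subseteq M$ and $|S\cap N_j|\le d_j$ for all $j$, then the items of $U$ can be packed after the bins of $S$ are shortened.*

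**Proof.** For a positive multiple $e$ of $R$, let $N(e)=\{i\in M:b(i)\bmod e<R\}$. Shortening bin $i$ lowers $\lfloor b(i)/e\rfloor$ by one if $i\in N(e)$, and leaves it unchanged otherwise. If $R|e'|e$, then $N(e)\subseteq N(e')$.

For each block $\{k\}\subseteq U$, take the set $N(a_k)$ with the integer

$$d_k=\sum_i\lfloor b(i)/a_k\rfloor-\sum_{t\le k}(a_t/a_k)x_t.$$

These sets are nested, and (4) says that $\theta(N(a_k))\le d_k$. By Lemma 2, the condition $|S\cap N(a_k)|\le d_k$ allows type $k$ to be added to any packing of the earlier types. This proves the lemma if $|H|=1$.

Let $|H|=2$, so that (7) holds. Every $N(a_k)$ above contains $N(g)$. It remains to find nested subsets of $N(g)$ that guarantee a packing of $H$. Let $P,Q$ be the sizes of $H$ divided by $g$. Put $\beta_i=\lfloor b(i)/g\rfloor\ge2PQ$, and let $\beta_i^S\ge\beta_i-1$ be the corresponding value after the bins of $S$ are shortened.

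Suppose there are at most $m(Q-1)$ items of size $gP$ and at most $m(P-1)$ of size $gQ$. Spreading each type evenly gives loads of at most $2PQ-P-Q\le\beta_i^S$ in units of $g$, and no further sets are needed. Otherwise, exchanging names if necessary, there are more than $m(Q-1)$ items of size $gP$. List this type first, and define

$$K^\circ(\beta)=\{u\in\mathbf Z\times\mathbf Z_+:Pu_1+Qu_2\le\beta\},\qquad\psi(c,\beta)=\max\{cu:u\in K^\circ(\beta)\}.$$

The polyhedra $\operatorname{conv}K^\circ(\beta)$, $\beta\in\mathbf Z$, have the same recession cone, generated by $(-1,0)$ and $(-Q,P)$. Let $C^\circ$ be the set of their primitive integer outer facet normals, except $(0,-1)$. It is finite, because adding $P$ to $\beta$ translates the polyhedron. We prove two facts about each $c\in C^\circ$.

*Fact 1: $c\ge0$, and $\psi(c,\beta)-\psi(c,\beta-1)\in\{0,1\}$ for every $\beta$.*

The recession cone gives $c_1\ge0$ and $Pc_2\le Qc_1$. Since $c\ne(0,-1)$, it follows that $c_1\ge1$. Let $c$ define a facet of $\operatorname{conv}K^\circ(\beta^*)$. The facet contains two integer points, which differ by a multiple of $(-c_2,c_1)$. So it contains an integer point $A$ with $A_2\ge c_1$. From $A-(0,1)\in K^\circ(\beta^*)$ we get $c_2\ge0$.

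Choose $r\in\mathbf Z^2$ with $cr=-1$ and $0\le r_2<c_1$. The point $A-r$ has a positive second coordinate and value $\psi(c,\beta^*)+1$, so it violates the capacity $\beta^*$. Thus $Pr_1+Qr_2\le-1$. Adding $r$ maps $K^\circ(\beta)$ into $K^\circ(\beta-1)$ and lowers the value by one. This proves Fact 1.

*Fact 2: Let $A(\beta)$ be the integer point with $Pu_1+Qu_2=\beta$ and $0\le u_2<P$, and let $\zeta(\beta)$ be its second coordinate. The difference in Fact 1 is a nonincreasing function of $\zeta(\beta)$.*

The point $A(\beta)$ exists and is unique because $\gcd(P,Q)=1$. Since $Pc_2\le Qc_1$, it maximizes $c$ over $K^\circ(\beta)\setminus K^\circ(\beta-1)$. The difference is therefore zero exactly when some $r\in\mathbf Z^2$ satisfies

$$cr\ge0,\qquad Pr_1+Qr_2\le-1,\qquad r_2\ge-\zeta(\beta).$$

This condition only becomes weaker as $\zeta(\beta)$ grows, which proves Fact 2.

For $c\in C^\circ$, take

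$$N_c=\{i\in N(g):\psi(c,\beta_i)-\psi(c,\beta_i-1)=1\},\qquad d_c=\sum_i\psi(c,\beta_i)-cx_H.$$

By Fact 2 the sets $N_c$ are nested. By Lemma 3, inequality (5) holds for every $c\ge0$. As $\phi_H(c,b)\le\psi(c,\lfloor b/g\rfloor)$, it yields $\theta(N_c)\le d_c$.

Finally, suppose $|S\cap N_c|\le d_c$ for all $c\in C^\circ$, that is, $cx_H\le\sum_i\psi(c,\beta_i^S)$. In the plane, each facet normal of a Minkowski sum is a facet normal of a summand. Since also $x_H\ge0$, we get $x_H\in\sum_i\operatorname{conv}K^\circ(\beta_i^S)$. Append the unused space as a coordinate, and apply Lemma 4 with $\alpha=(1,P,Q)$ and $t=1$. Its hypotheses hold because $\mu_1=Q$, $\beta_i^S\ge PQ$, and there are more than $m(Q-1)$ items of size $gP$. This packs $H$. □

**Proof of Theorem 3.** *Necessity.* Take a packing. In case (a) put $v=0$. In case (b) let $v_f$ count the bins of type $f$ in which the items of $U$ leave at least $R$ units free. Then (3) holds, and (1), (4) and (5) follow by summing over the bins.

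In case (b), the items of $U$ leave free space $s(i)+k_iR$ in bin $i$, where the $k_i$ are nonnegative integers with sum

$$W=\sum_f\lfloor b_f/R\rfloor y_f-\sum_{t\in U}(a_t/R)x_t.$$

Hence $cx_J\le\sum_i\phi_J(c,s(i)+k_iR)$. Applying Lemma 6(ii) to the bins with $k_i\ge1$ gives (6).

*Sufficiency in case* (a). If $|H|\ge2$, then (5) and Lemmas 3 and 5 give a packing of $H$. Here (7) is available when $|H|=3$, since such a block contains at least two clashes. The single-type blocks are then added in order, by (1) and Lemma 2.

*Sufficiency in case* (b). Take the sets $N_j$ and the integers $d_j$ of Lemma 7. We choose $S$ by the matroid greedy rule [4]. Scan $M$ in order of nonincreasing $w(s(i))$, and put a bin into $S$ whenever all bounds $|S\cap N_j|\le d_j$ remain satisfied.

We claim that $|S\cap L|\ge\theta(L)$ for every initial segment $L$ of this order. This is clear if $L\subseteq S$. Otherwise, every bin of $L\setminus S$ lies in some $N_j$ with $|S\cap L\cap N_j|=d_j$. Choose a largest $N_j$ with this equality. Since the sets are nested, $L\setminus N_j\subseteq S$. Thus

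$$|S\cap L|=d_j+|L\setminus N_j|\ge\theta(L\cap N_j)+\theta(L\setminus N_j)=\theta(L).$$

By Lemma 6, for every $c\ge0$ the numbers $\gamma(c,s(i))$ are nonnegative and nonincreasing along the order. Summation by parts gives

$$\sum_{i\in S}\gamma(c,s(i))\ge\sum_{i\in M}\theta_i\gamma(c,s(i))=\sum_f\gamma(c,s_f)v_f. \tag{8}$$

Pack $U$ by Lemma 7 and restore the capacities. Bin $i$ has free space $s(i)+k_iR$, where $k_i\ge1$ for $i\in S$ and $\sum_ik_i=W$. Divide the free space into a piece $s(i)+R$ for each $i\in S$, a piece $s(i)$ for each $i\notin S$, and $W-|S|$ pieces of capacity $R$. The sum of $\phi_J(c,\cdot)$ over all pieces is

$$\sum_i\phi_J(c,s(i))+W\phi_J(c,R)+\sum_{i\in S}\gamma(c,s(i)).$$

By (6) and (8), this is at least $cx_J$ for every $c$ used in (6). Lemmas 3 and 5 then pack $J$ into the pieces. The types after $J$ are added to the original bins by (1) and Lemma 2.

*Construction of $\mathbf D$.* In fixed dimension, the integer hull of a rational polytope has polynomially many vertices, and they can be listed in polynomial time [2,7]. Apply this to the $O(|F|)$ sets $K_I(b)$ that occur, where $|I|\in\{2,3\}$.

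Each facet normal of (2) is orthogonal to $|I|-1$ linearly independent vectors, each of which is a unit vector or a difference of two vertices of one summand. Enumerate these choices, and keep the nonnegative primitive integer vectors orthogonal to them. This gives an admissible set $C_I(\mathcal B)$ in polynomial time. The values $\phi_I(c,b)$ are found by evaluating $c$ at the listed vertices. □

### A.4. Proof of Theorem 4

**Proof.** We may assume $d=3$, by adding coordinates in which $z$ is zero. Note that $z\ge0$. Take a counterexample with $m+z_1+z_2+z_3$ as small as possible.

We have $m\ge2$, since for $m=1$ the vector $z$ itself lies in $X(\chi_1)$. No $\chi_i$ is zero, since otherwise we could delete that index, use minimality and put $u^i=0$. So all points of all sets $X(\chi_i)$ are nonzero.

A *mixture* consists of finite sets $S_i\subseteq X(\chi_i)$, with positive weights summing to one on each $S_i$, such that the weighted sum of all the points is at most $z$. A mixture exists by assumption. Every mixture has the following property:

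$$\text{for each } i,\text{ no coordinate is positive at all points of }S_i. \tag{9}$$

Indeed, suppose coordinate $t$ is positive throughout $S_i$. Subtract the unit vector $e_t$ from $z$ and from the points of $S_i$, and replace $\chi_i$ by $\chi_i-\rho(e_t)$. By minimality the new instance has a decomposition. Adding $e_t$ to its $i$th part decomposes $z$, a contradiction. In particular, (9) implies $|S_i|\ge2$.

Choose a mixture with $\sum_i|S_i|$ minimal. The weight changes that sum to zero on each $S_i$ form a space of dimension $\sum_i(|S_i|-1)$. Their effect on the weighted sum is a linear map into $\mathbf R^3$. If the dimension is at least three, this map has a nonzero kernel or is onto. In either case some nonzero change increases no coordinate of the weighted sum. Following it until a weight vanishes contradicts the choice of the mixture.

Hence $m=2$, $S_1=\{A,A'\}$ and $S_2=\{B,B'\}$, with

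$$\lambda A+(1-\lambda)A'+\kappa B+(1-\kappa)B'\le z,\qquad 0<\lambda,\kappa<1. \tag{10}$$

None of the four points is at most $z$, because such a point $u$ would give the decomposition $z=u+(z-u)$. So each point exceeds $z$ in some coordinate. By (10), $A$ and $A'$ cannot exceed $z$ in the same coordinate, and neither can $B$ and $B'$. Renumber the coordinates so that $A_1>z_1$ and $A'_2>z_2$.

Suppose neither $B$ nor $B'$ exceeds $z$ in coordinate 3. After renaming, $B_1>z_1$ and $B'_2>z_2$. Then (10) gives

$$z_1>(\lambda+\kappa)z_1,\qquad z_2>(2-\lambda-\kappa)z_2.$$

One of the two factors is at least 1, which is impossible. We may therefore assume $B_3>z_3$.

Now let $V=A+A'+B-z$. All three coordinates of $V$ are positive, and $\rho(V)=2\chi_1+\chi_2-(\chi_1+\chi_2)=\chi_1$. Thus $V\in X(\chi_1)$. By (10),

$$V-(1-\lambda)A-\lambda A'-(1-\kappa)B+(1-\kappa)B'\le0. \tag{11}$$

Add $\varepsilon$ times (11) to (10). The weights of $V,A,A'$ become

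$$\varepsilon,\qquad\lambda-\varepsilon(1-\lambda),\qquad1-\lambda-\varepsilon\lambda,$$

and those of $B,B'$ become $\kappa-\varepsilon(1-\kappa)$ and $(1+\varepsilon)(1-\kappa)$. Each group still sums to one.

Take the largest $\varepsilon$ for which all weights are nonnegative, and discard the points of weight zero. In the resulting mixture, $S_2=\{B'\}$, or $S_1\subseteq\{V,A\}$, or $S_1\subseteq\{V,A'\}$. Since $V$ is strictly positive and $A,A',B'$ are nonzero, each case contradicts (9). □

### A.5. Proof of Theorem 5

**Proof.** Assume (ii), take a size vector that respects $\preceq$, and merge equal sizes. Each maximal size is the size of some maximal element $t$ of $\preceq$. Distinct clashes among the other sizes come from distinct incomparable pairs that avoid $t$. The sizes are therefore almost divisible, and Theorem 3 gives (i).

For the converse we use the two instances in Table 1, both with $y=(1,1)$.

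Table 1. Instances for which $(2x,2y)$ is packable and $(x,y)$ is not

| Sizes | $x$ | $(b_1,b_2)$ | Patterns for $b_1$ | Patterns for $b_2$ |
|---|---|---|---|---|
| $21,16,3$ | $(1,2,4)$ | $(18,48)$ | $(0,1,0)$, $(0,0,6)$ | $(0,3,0)$, $(2,0,2)$ |
| $36,24,4,3$ | $(1,2,1,3)$ | $(26,72)$ | $(0,1,0,0)$, $(0,0,2,6)$ | $(0,3,0,0)$, $(2,0,0,0)$ |

In each row the four patterns sum to $2x$. The total size of $x$ is $b_1+b_2-1$, so a packing of $x$ needs a load of at least $b_1-1$ in the first bin. The largest attainable loads in that bin are 16 and 24, respectively. Hence $(x,y)$ is not packable.

Suppose (ii) fails. Let $t$ be a maximal element whose deletion leaves at least two incomparable pairs. We assign sizes to three or four of the remaining elements.

If two of the pairs share an element, write them as $\{r,s\}$ and $\{r,s'\}$ with $s'\not\preceq s$. Give $s',r,s$ the sizes $21,16,3$.

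Otherwise all the remaining incomparable pairs are disjoint. Take two of them. Each element of one pair is comparable with both elements of the other, and cannot lie between them. It follows that one pair lies entirely above the other. Give the upper pair the sizes $36,24$ and the lower pair the sizes $4,3$.

In both cases the assignment respects $\preceq$ on the chosen elements. Give each element $u\ne t$ the least common multiple of the sizes of the chosen elements $s\preceq u$, or 1 if there are none. This keeps the chosen sizes and respects $\preceq$. Finally, let $a_t$ be a common multiple of all these sizes that exceeds $b_1$ and $b_2$. Since $t$ is maximal, the whole vector respects $\preceq$.

For any integer $k\ge1$, take one bin of each capacity $b_1+ka_t$ and $b_2+ka_t$. Use the items of the corresponding row of Table 1, together with $2k$ items of type $t$. Each bin holds at most $k$ items of type $t$, so each must hold exactly $k$, and the instance is not packable. Its double is packable, by adding $k$ items of type $t$ to each pattern in the row. As in Appendix A.1, no linear representation exists. Since $k$ is arbitrary, (i) fails. □
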